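# How Much Memory Does a Surfer on a Directed Web Need?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Markov chain fitted to browsing trails keeps the traffic on each link and discards the users' memory. With the traffic fixed, memory can shorten the mixing time from about $1/\Phi^2$ to about $1/\Phi$, where $\Phi$ is the conductance, and no further. We prove that bounded memory attains this limit up to polylogarithmic factors, with no assumption of reversibility: every link may be one-way. Three hidden states per page suffice for the averaged mixing time of any irreducible chain. If the chain is lazy, a Markov chain of order seven, with no hidden state, attains the limit for the ordinary mixing time. Order two does not. The smallest general construction in the literature enlarges the chain by a factor of about $1/\Phi$.

**Categories and Subject Descriptors.** G.3 [**Mathematics of Computing**]: Probability and Statistics

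**General Terms.** Theory

**Keywords.** Higher order Markov chains, Lifting, Non-reversible chains, Conductance

## 1. INTRODUCTION

A first order model of browsing records how often each link is followed, and nothing else. Chierichetti, Kumar, Raghavan, and Sarlós [4] found that real trails carry more information: across pages, the fit keeps improving until the order is between three and five. They also showed that the maximum likelihood chains of all orders give each page the same long-run frequency. Memory thus leaves the equilibrium unchanged, but it can change how quickly the equilibrium is reached. We ask how much of this effect a short memory can produce.

Fix the traffic on the links, and let $\Phi$ be its conductance. Any surfer who generates this traffic needs $\Omega(1/\Phi)$ steps to mix. A Markovian surfer may need $\Omega(1/\Phi^2)$ steps, as she does on a path. Chen, Lovász, and Pak [3] showed that a surfer with enough hidden memory comes within logarithmic factors of $1/\Phi$. Their surfer remembers an entire route between two pages.

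We show that three memory states are enough, whatever the size, the weights, and the directions of the graph (Theorem 3). If the chain is lazy, it is also enough to remember the last seven pages (Theorem 4). So a process of bounded order can mix almost as fast as any process with the same first order statistics.

The main obstacle is that links have directions. A surfer with little memory must let her location tell her what to do, so we divide the graph into regions and give each region its own task. With two-way links, a well connected region can carry any small flow internally. With one-way links, a region may be acyclic, and most flows cannot be carried inside it at all.

Our proof has two parts. First, we divide the underlying undirected graph into well connected regions whose *total boundary* exceeds their connectivity by only a polylogarithmic factor. Second, we perturb the directed traffic inside each region and observe the surfer only at checkpoints, which include all boundary crossings. An undirected flow then appears as a *difference* of directed flows between checkpoints. The surfer cannot follow such a difference, but it still certifies that cuts in the checkpoint chain are large. Since the boundary is small, that chain mixes in polylogarithmically many steps.

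Section 3 states the results. Section 4 builds the regions, Section 5 builds the checkpoint chain, and Section 6 derives the theorems. Section 7 gives two limitations.

## 2. RELATED WORK

Diaconis, Holmes, and Neal [7] showed that one bit of memory gives a quadratic speedup on a path. Chen et al. [3] defined lifts in general and characterized their best mixing time through multicommodity flows. Jung, Shah, and Shin [9] asked how small a near-optimal lift can be. For a chain with $m$ transitions they obtained $m/\Phi$ transitions, up to polylogarithmic factors. Theorem 3 gives at most $9m$.

Apers, Sarlette, and Ticozzi [1] compare variants of the lifting model. We use the restrictive one, with exact traffic and an arbitrary initial state. Eberle and Lörler [8] analyze walks with a direction variable on discrete tori. Scholtes et al. [12] observed that memory changes the speed of diffusion in empirical networks.

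Section 4 borrows from work on undirected routing and grid minors. Finding well connected sets by randomly coloring an optimal clustering is due to Chuzhoy [5], as is repeated splitting with a constant loss per level [6]. Trees of such sets appear in Chekuri and Chuzhoy [2]. Our version handles arbitrary weights, partitions the whole graph, and bounds the total boundary. Section 5 uses the cut-matching game of Khandekar, Rao, and Vazirani [10]. The idea of playing its rounds in disjoint parts of a graph comes from [11, 5].

## 3. PRELIMINARIES

Let $P$ be an irreducible Markov chain on a set $V$ of $n\ge2$ pages. Let $\pi$ be its stationary distribution and $\pi_0=\min_v\pi(v)$. Its *traffic* is $F(u,v)=\pi(u)P(u,v)$. A function evaluated on sets denotes the sum over those sets. The *conductance* is
$$\Phi=\min_{\emptyset\ne S\subsetneq V}\frac{F(S,S^c)}{\min\{\pi(S),\pi(S^c)\}}\le1 .$$
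The chain is *lazy* if $P(v,v)\ge1/2$ for all $v$.

**DEFINITION 1 (LIFT).** *A lift of $P$ is a finite irreducible Markov chain with a map from its states to $V$ such that, at stationarity, the images of two consecutive states have joint law $F$. It has $k$ copies if each page has at most $k$ preimages.*

**DEFINITION 2 (ORDER $k$ MODEL).** *An order $k$ model of $P$ is a stationary ergodic process on $V$ in which consecutive pages have joint law $F$, and the law of the next page given the past depends only on the last $k$ pages.*

The first order maximum likelihood estimate of [4], applied to a long trail of such a model, converges to $P$. The length $k$ histories of positive probability form a lift, and the mixing times of the model are those of this lift.

For a chain $\hat P$ with stationary distribution $\hat\pi$, let $t_{\rm mix}$ be the least $t$ such that $\hat P^t(x,\cdot)$ is within total variation distance $1/4$ of $\hat\pi$ for every $x$. Define $t_{\rm avg}$ in the same way with $\frac1t\sum_{i<t}\hat P^i$ in place of $\hat P^t$. Averaging is unavoidable when $P$ is periodic.

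For every lift, both times are at least $1/(4\Phi)$, by the argument of [3]. Take $S$ attaining $\Phi$ with $\pi(S)\le1/2$, and start from stationarity conditioned on the page being in $S$. The chance of leaving $S$ within $t$ steps is at most $t\Phi$.

Below, $C$ is an absolute constant.

**THEOREM 3.** *Every irreducible chain, reversible or not, has a lift with three copies and*
$$t_{\rm avg}\le C\log^C(2/\pi_0)/\Phi .$$

**THEOREM 4.** *Every lazy irreducible chain, reversible or not, has an order $7$ model, and also a lift with four copies, with*
$$t_{\rm mix}\le C\log^C(2/\pi_0)/\Phi .$$

For a matrix $W$ on $V$, write $\operatorname{div}W(v)=W(v,V)-W(V,v)$ and $W[S]=W(S,S^c)+W(S^c,S)$. A *coupling* of two measures $a,b$ of equal mass is a nonnegative matrix with marginals $a$ and $b$. We need two standard facts.

**FACT 5.** *Let $c$ be symmetric nonnegative weights on pairs of points of a finite set. Let $a,b$ be measures of equal mass with $|a(S)-b(S)|\le c(S,S^c)$ for all $S$. Then there is an antisymmetric $g$ with $|g|\le c$ and $\sum_vg(u,v)=a(u)-b(u)$. There is also a coupling $W$ of $a,b$ with $W[S]\le c(S,S^c)$ for all $S$.*

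This is the max-flow min-cut theorem followed by path decomposition.

**FACT 6 (CHEEGER'S INEQUALITY [13]).** *If a chain $Q$ has stationary measure $\rho$ and conductance at least $\phi$, then every real function $g$ satisfies $\langle g,g-Qg\rangle_\rho\ge\frac{\phi^2}2\min_{\theta\in\mathbb R}\|g-\theta\|_\rho^2$.*

Reversibility is not needed, since averaging $Q$ with its time reversal preserves both the conductance and the quadratic form.

## 4. DIVIDING THE PAGES INTO REGIONS

In this section we ignore directions. Put $c(u,v)=F(u,v)+F(v,u)$ for $u\ne v$, and $c(v,v)=0$. Thus $c(V,V)\le2$. A measure $\sigma$ on $U\subseteq V$ is *$\kappa$-linked in $U$* if
$$c(X,U\setminus X)\ge\min\{\sigma(X),\sigma(U\setminus X),\kappa\}\quad\text{for all }X\subseteq U.$$
It is *linked* if this holds with $\kappa=\infty$.

### 4.1 Splitting one region

Let $\sigma$ be $\kappa$-linked in $U$, with $\sigma(U)\ge\kappa>0$. Put $t=\kappa/200$ and $\partial X=c(X,U\setminus X)$. Call $X\subseteq U$ *small* if $\partial X\le t$ and $\sigma(X)\le\sigma(U)/2$. A small set satisfies $\sigma(X)\le\partial X$. Whenever $\partial X\le t$, either $X$ or $U\setminus X$ is small.

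The next lemma says that $U$ contains a hub, contains a much better connected part, or can be split along a cut of controlled weight.

**LEMMA 7.** *For every $K>0$, one of the following holds.*

*(a) Some $z\in U$ satisfies $\partial Y\ge\min\{\sigma(Y),t\}$ for all $Y\subseteq U\setminus\{z\}$.*

*(b) Some measure $\omega$ linked in $U$ has $K<\omega(U)\le1$, and $\omega(Y)<\omega(U)/2$ for every small $Y$.*

*(c) There is a partition $U=U_1\cup U_2$ with $t<c(U_1,U_2)\le K$ such that, for $i=1,2$, the measure $\sigma_i(v)=(\sigma(v)+c(v,U_{3-i}))/15$ on $U_i$ is $(t/15)$-linked in $U_i$.*

PROOF. A page that lies in no small set satisfies (a). So assume that the small sets cover $U$, and that (b) fails.

*An optimal clustering.* Let $\operatorname{cost}(A)$ be the minimum of $\sum_i\partial X_i$ over covers of $A$ by small sets. This function is monotone and subadditive. Among the optimal covers of $U$, choose one that minimizes $\sum_i|X_i|$.

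This cover is a partition. Indeed, $\partial(X\setminus Y)+\partial(Y\setminus X)\le\partial X+\partial Y$, so one of two overlapping members could be shrunk at no cost. For $v\in X_i$ let $w(v)=c(v,U\setminus X_i)$, and put $m=w(U)=\operatorname{cost}(U)$. Then $200t\le\sigma(U)\le m\le2$.

Let $B=U\setminus A$. Cover each $X_i\cap B$ by itself if it is small, and by $X_i$ otherwise. Either choice costs at most $\partial(X_i\cap B)$, so $\operatorname{cost}(B)\le w(B)+\partial A$. Subadditivity gives
$$\operatorname{cost}(A)\ge w(A)-\partial A.\tag{1}$$
In particular, small sets have $w(Y)\le2t<m/2$. If $A$ is a union of the $X_i$, then $\operatorname{cost}(B)\le w(B)$, and so $\operatorname{cost}(A)\ge w(A)$.

*A cheap cut with two expensive sides.* We find a partition $U=A\cup B$ with
$$\partial A\le K\quad\text{and}\quad\operatorname{cost}(A),\operatorname{cost}(B)>\tfrac32\partial A.\tag{2}$$

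Suppose that $m>3K$. The measure $\omega=w\cdot\min\{1/3,2K/m\}$ is not linked, since (b) fails. A violating cut has $\partial A<K$ and $w(A),w(B)>3\partial A$. Now (1) gives (2).

Suppose that $m\le3K$. Put each $X_i$ in $A$ independently with probability $1/2$. Then $w(A)$ has mean $m/2$ and variance at most $tm/4$. The events that two given clusters are separated are pairwise independent, so $\partial A$ has mean $m/4$ and variance at most $tm/8$. By Chebyshev's inequality, both quantities deviate by less than $m/20$ with probability at least $1-150t/m>0$. In that event $\partial A<0.3m$ and $w(A),w(B)>0.45m$, which gives (2).

By (2), neither $A$ nor $B$ is small. Hence $\partial A>t$, and both costs exceed $t$.

*Two cores.* Let $\psi(b)=b+\frac12\max\{b-t/2,0\}$. By (2), we may choose $S_1\subseteq A$ and $S_2\subseteq B$ that are minimal under inclusion subject to $\operatorname{cost}(S_i)>\psi(\partial S_i)$.

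The set $S_i$ is not small. Its complement contains $A$ or $B$, so it is not small either. Therefore $\operatorname{cost}(S_i)>\partial S_i>t$, and *no small set contains $S_i$*.

Divide $S_i$ into two nonempty parts. Let $x$ be the weight between them, and let $b\le b'$ be their weights to $U\setminus S_i$. Minimality gives
$$\psi(b+b')<\psi(b+x)+\psi(b'+x)\le\psi(b)+\psi(b')+3x.$$
Since $b'>t/2$, we have $\psi(b+b')-\psi(b')=3b/2$. It follows that
$$\min\{b,t/2\}\le6x.\tag{3}$$
This also holds if one part is empty.

*The split.* Let $(U_1,U_2)$ be a minimum cut of $U$ subject to $S_i\subseteq U_i$. Its weight is at most $\partial A\le K$. It exceeds $t$ because neither side is small.

Take $Y\subseteq U_1$ and let $x=c(Y,U_1\setminus Y)$. We may assume that $x<t/15$. By (3), after possibly replacing $Y$ with $U_1\setminus Y$, we have $c(Y\cap S_1,U\setminus S_1)\le6x$. Moving $Y_0=Y\setminus S_1$ to $U_2$ cannot decrease the cut, so
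$$c(Y_0,U_2)\le x+c(Y_0,Y\cap S_1).$$
Adding $c(Y\cap S_1,U_2)$ to both sides gives $c(Y,U_2)\le7x$. Thus $\partial Y\le8x\le t$. The complement of $Y$ contains $S_2$, so $Y$ is small and $\sigma(Y)\le8x$. Hence $\sigma_1(Y)\le x$. The argument for $U_2$ is the same. □

### 4.2 A tree of regions

We apply Lemma 7 repeatedly. To exclude outcome (b), we begin in the best connected part of the graph that can be reached quickly from $\pi$.

**LEMMA 8.** *Let $D\ge1$ be an integer and $\Lambda=1600\cdot45000^D$. There are a measure $\rho\ge\Phi\pi/\Lambda$ and a partition of $V$ into at most $2^D$ regions, forming a rooted tree with at most two children per node, such that:*

*(i) $c(v,V\setminus U)\le\rho(v)$ for every region $U$ and $v\in U$;*

*(ii) $\rho|_U/\Lambda$ is linked in $U$ for every region $U$;*

*(iii) $c(U,U')\ge\rho(V)/\Lambda$ whenever $U'$ is a child of $U$;*

*(iv) either at least $(3/2)^D$ regions have at most one child, or the root contains a page $z$ with $\rho(z)\ge\rho(V)/2$.*

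PROOF. Put $\delta=2\Phi/\Lambda$. Call a measure $\tau$ with $0<\tau(V)\le1$ *admissible* if
$$c(X,X^c)\ge\max\{\tau(X),\delta\pi(X)\}\quad\text{whenever }\tau(X)\le\tau(V)/2.$$
Let $K$ be the supremum of the masses of admissible measures. Since $\Phi\pi$ is admissible, $K\ge\Phi$. Fix an admissible $\tau$ of mass at least $K/2$. Then $\tau_0=(\tau+\delta\pi)/2$ is linked in $V$, and its mass lies in $[K/4,K]$.

Let $\kappa_d=K/(4\cdot3000^d)$. For $d\le D$ we have $\delta\le\kappa_d/(200\cdot15^d)$. At level $d$ we maintain a partition into at most $2^d$ regions, and we write $\rho_d(v)=\tau_0(v)+c(v,V\setminus U)$ for $v$ in region $U$. The invariants are these:

- The regions form a tree of maximum degree at most three, and adjacent regions satisfy $c(U,U')\ge\kappa_d$.
- Each region $U$ has a $\kappa_d$-linked measure $\sigma_U\ge15^{-d}\rho_d|_U$ of mass at least $\kappa_d$.
- Every split so far has cut weight at most $K$. Consequently $\rho_d(V)\le2^{d+1}K$.

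Level $0$ consists of $V$ with $\sigma_V=\tau_0$. At level $d<D$, apply Lemma 7 with $\kappa=\kappa_d$ to every region of degree at most two.

*Outcome (b) cannot occur.* Suppose it yields $\omega$ in a region $U$. We show that $\omega$ is admissible, contrary to the choice of $K$. Since $\omega$ is linked, the only possible violation is a set $X$ with $\omega(X)\le\omega(U)/2$ and $c(X,X^c)<\delta\pi(X)$. Admissibility of $\tau$ then forces $\tau(X)>K/4$.

Call a region $Y$ *light* if $\sigma_Y(X\cap Y)<\delta$. By linkedness, any other region $Y'$ has $\sigma_{Y'}(Y'\setminus X)<\delta$. For such $Y$ and $Y'$,
$$c(Y,Y')\le\rho_d(X\cap Y)+\rho_d(Y'\setminus X)+c(X,X^c)<3\cdot15^d\delta\le\kappa_d,$$
so they are not adjacent. Hence all regions are light or none is. If all are, then $\tau(X)\le2\rho_d(X)<2\cdot30^d\delta\le K/4$, a contradiction. If none is, then $U\setminus X$ is small in $U$ and carries at least half of $\omega$, which contradicts (b).

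*If all outcomes are (c),* perform all the splits. Join the two parts of each split region by a tree edge. Replace each old tree edge by the heaviest of the at most four corresponding pairs of parts. Since $t/15=\kappa_{d+1}$, the invariants hold at level $d+1$.

Give regions of degree $0,1,2,3$ the scores $3,3,2,0$. A split of a region of degree $0$, $1$, or $2$ produces total score $6$, $5$, or at least $3$, respectively. So the total score grows by a factor of at least $3/2$ per level. If we reach level $D$, at least $(3/2)^D$ regions have degree at most two. We then root the tree at a leaf and set $\rho=\rho_D$.

*If some region has outcome (a),* stop at level $d$ and root the tree at that region. Obtain $\rho$ from $\rho_d$ by adding mass $\rho_d(V)$ at $z$.

In both cases (i) and (iv) hold, and $\rho\ge\delta\pi/2=\Phi\pi/\Lambda$. At the final level $d$ we have $15^d\le\Lambda$ and $\kappa_d/200\ge\rho_d(V)/\Lambda$. These inequalities and the invariants give (ii) and (iii). For (ii) in the region containing $z$, apply (a) to the side of the cut that avoids $z$. □

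## 5. THE CHECKPOINT CHAIN

We now restore the directions. Let $R=\lceil48\ln n\,\ln(4n)\rceil$ and apply Lemma 8 with $D=\lceil\log_{3/2}R\rceil$. Let $N\le2^D$ be the number of regions, and put
$$M=\rho(V),\qquad\varepsilon=\frac1{64\Lambda^2}.$$
Both $N$ and $\Lambda$ are polylogarithmic in $n$. Let $G$ be either $F$ or $F$ with its diagonal deleted. In both cases $\operatorname{div}G=0$.

### 5.1 Three layers carry two demands

A *demand* in a region $U$ is a pair $(a,b)$ of measures on $U$ of equal mass, with $a,b\le4\Lambda\rho$. By Lemma 8(ii) and Fact 5, there is an antisymmetric flow $g$ from $a$ to $b$ inside $U$ with $|g|\le4\Lambda^2c$. Put $J(u,v)=g(u,v)F(u,v)/c(u,v)$, with $J=0$ where $c=0$. Then $\operatorname{div}J=a-b$ and $\varepsilon|J|\le G/16$.

Suppose that each region $U$ is given two demands, with associated matrices $J$ and $J'$. On pairs $(u,v)$ with $u\in U$, define three *layers*
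$$f_2=G/8+\varepsilon J,\qquad f_3=G/8+\varepsilon J',\qquad f_1=G-f_2-f_3 .$$
Each is at least $G/16$, and $f_2,f_3\le3G/16$. For $u\in U$ put
$$r_\ell(u)=3\rho(u)+f_\ell(U,u)-f_\ell(u,V).$$
By Lemma 8(i), $G(u,V)-G(U,u)=G(V\setminus U,u)\le\rho(u)$. The two demands contribute at most $8\varepsilon\Lambda\rho(u)\le\rho(u)$ in absolute value. Hence $r_\ell(u)\ge\rho(u)$.

The surfer alternates between *checkpoints* and *legs*. At a checkpoint in $U$ she picks a uniformly random layer $\ell$ and begins a leg. At each page $u$ of the leg she makes a *decision*: she stops, or moves to $v$, with respective probabilities
$$\frac{r_\ell(u)}{r_\ell(u)+f_\ell(u,V)}\qquad\text{and}\qquad\frac{f_\ell(u,v)}{r_\ell(u)+f_\ell(u,V)} .$$
The leg ends when she stops or arrives outside $U$. Her current page is then the next checkpoint. Only moves take time.

Let $Q$ be the transition matrix between checkpoints, and let $H(x,y)=9\rho(x)Q(x,y)$. Let $H_U$ be the part of $H$ with $x\in U$. It depends only on the two demands of $U$.

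**LEMMA 9.** *(i) The measure $\rho$ is stationary for $Q$. Legs begun according to $9\rho$ make, in expectation, $f_\ell(u,v)$ moves from $u$ to $v$ in layer $\ell$.*

*(ii) Each demand of $U$ has a coupling $W$ with $W[S]\le H_U[S]/\varepsilon$ for all $S\subseteq V$.*

*(iii) Let $F^\times$ be the part of $F$ that joins different regions. Then $F^\times[S]\le H[S]$ for all $S$.*

PROOF. (i) Begin legs in layer $\ell$ according to $3\rho|_U$. The expected number of decisions at $u$ equals $3\rho(u)$ plus the expected number of arrivals at $u$. These linear equations have a unique solution, because every decision can be a stop. By the definition of $r_\ell$, the solution is $r_\ell(u)+f_\ell(u,V)$. So there are $f_\ell(u,v)$ moves along $(u,v)$ and $r_\ell(u)$ stops at $u$.

Summing over regions and layers, the mass of legs that end at $u\in U$ is $\sum_\ell r_\ell(u)+G(V\setminus U,u)=9\rho(u)$.

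(ii) Write $H_U=\sum_\ell H_{U,\ell}$ according to the layer used. A leg is a walk from its start to its end. So $H_{U,\ell}$ has the same divergence as the restriction of $f_\ell$ to $U\times V$. For the first demand $(a,b)$, the background traffic therefore cancels in the difference
$$\operatorname{div}H_{U,2}-\tfrac18\operatorname{div}H_U=\varepsilon(a-b).$$
Each $H_{U,\ell}$ occurs on the left with a coefficient of absolute value at most one. Hence $\varepsilon|a(S)-b(S)|\le H_U[S]$. Apply Fact 5 to the weights $(H_U+H_U^{\mathsf T})/\varepsilon$. For the second demand use layer $3$.

(iii) Consider the expected number of decisions at $u\in U$ in layer $\ell$, and let $\nu(x)$ be the fraction contributed by legs begun at $x$. Legs whose final decision is of this kind add $\nu(x)r_\ell(u)$ to $H(x,u)$. They also add $\nu(x)f_\ell(u,v)$ to $H(x,v)$ for each $v\notin U$.

If $S$ separates $u$ from $v$, it separates $x$ from one of them. Moreover, $f_\ell(u,V\setminus U)\le\rho(u)\le r_\ell(u)$. So these legs add to $H[S]$ at least the sum of $f_\ell(u,v)$ over those $v\notin U$ that $S$ separates from $u$. Sum over $u$ and $\ell$. □

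### 5.2 Choosing the demands

We use a weighted form of the game of [10], and include their argument for completeness.

**LEMMA 10.** *Let $\mu$ be a probability measure on at most $n$ points. In round $j$, a player writes $\mu=\mu'+\mu''$ with both parts of mass $1/2$, and an adversary returns a coupling $W_j$ of the parts. The player can ensure that, for all $S$,*
$$\sum_{j=1}^RW_j[S]\ge\tfrac12\min\{\mu(S),\mu(S^c)\}.$$

PROOF. Work on the support of $\mu$. Define a $\mu$-reversible chain $A_j$ by
$$2\mu(x)A_j(x,y)=\mu(x)\mathbf 1_{x=y}+W_j(x,y)+W_j(y,x).$$
Let $\xi_j(x)=(A_j\cdots A_1)(x,\cdot)/\mu(\cdot)-1\in L^2(\mu)$ and $\Psi_j=\sum_x\mu(x)\|\xi_j(x)\|^2$. These vectors have $\mu$-mean zero, and $\Psi_0\le n$. Convexity and the parallelogram law give
$$\Psi_{j-1}-\Psi_j\ge\tfrac12\sum_{x,y}W_j(x,y)\|\xi_{j-1}(x)-\xi_{j-1}(y)\|^2.$$

Let $p(x)$ be the inner product of $\xi_{j-1}(x)$ with a standard Gaussian vector. By the Paley–Zygmund inequality, $\|p\|_\mu^2\ge\Psi_{j-1}/2$ with probability at least $1/12$. Except with probability $n^{-4}<1/12$, all pairs satisfy
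$$(p(x)-p(y))^2\le12\ln n\,\|\xi_{j-1}(x)-\xi_{j-1}(y)\|^2.$$
The player fixes a $p$ with both properties and divides $\mu$ at a median $\theta$ of $p$. Every coupling of the parts has
$$\sum_{x,y} W_j(x,y)(p(x)-p(y))^2\ge\|p-\theta\|_\mu^2\ge\|p\|_\mu^2 .$$
Thus $\Psi_j\le(1-1/(48\ln n))\Psi_{j-1}$, and $\Psi_R\le1/4$.

Now $\Psi_R$ is the squared Hilbert–Schmidt norm of $A_R\cdots A_1$ on functions of mean zero. Its operator norm there is therefore at most $1/2$. So a stationary trajectory through these chains starts and ends on opposite sides of $S$ with probability at least $\mu(S)\mu(S^c)$. The step that uses $A_j$ crosses the cut with probability $W_j[S]$. □

**LEMMA 11.** *The demands can be chosen so that $Q$ has conductance at least $\phi=\varepsilon/(400N^3)$.*

PROOF. A coupling $W$ of $(a,b)$ defines a kernel $W(x,y)/a(x)$. Pushing a measure $a'\le a$ through this kernel gives a coupling dominated by $W$, whose second marginal is at most $b$. Couplings can also be reversed, and glued along a common marginal. The quantity $W[S]$ is subadditive under gluing.

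For a child $U'$ of $U$, let $\beta_{U'}$ be the probability measure $c(u,v)/c(U,U')$ on $U\times U'$. Let $\beta^-_{U'}$ and $\beta^+_{U'}$ be its marginals on $U$ and $U'$. By Lemma 8(i) and (iii), both are at most $\Lambda\rho/M$.

If Lemma 8(iv) provides a page $z$, let $\mu$ be the point mass at $z$. Otherwise let $\mu=\beta^-_{U'}$ for a child $U'$ of the root. Define, from the root down,
$$a_{\rm root}=M\mu,\qquad b_U=a_U+\rho|_U,\qquad m_U=b_U(V),\qquad a_{U'}=m_U\beta^+_{U'} .$$
Then $M\le m_U\le2M$ and $a_U\le2\Lambda\rho$.

Process the regions with parents before children. When we reach $U$, we will already have a kernel $\Gamma_U$ from the root to $U$ with $M\mu\Gamma_U\le a_U$. For the root it is the identity. Give $U$ the following demands.

- For each child $U'$, the *link* demand $(b_U,\,m_U\beta^-_{U'})$.
- If $U$ has no child, the *return* demand $(b_U,\,m_U\mu\Gamma_U)$.
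- If $U$ has at most one child and the game of Lemma 10 is unfinished, the *game* demand $(M\mu'\Gamma_U,\,M\mu''\Gamma_U)$, where $\mu',\mu''$ is the player's next move.

There are at most two demands, and each is bounded by $4\Lambda\rho$. Set any unused demand to zero. This fixes $H_U$, and Lemma 9(ii) supplies a coupling for each demand.

Define $\Gamma_{U'}$ by following $\Gamma_U$, then the link coupling, then $m_U\beta_{U'}$. This preserves the bound $M\mu\Gamma_{U'}\le a_{U'}$. To answer the player, follow $\Gamma_U$ from $\mu'$, then the game coupling, and then the reverse of the coupling that $\Gamma_U$ induces from $\mu''$. The result is a coupling $W_j$ of $\mu'$ and $\mu''$.

When all regions have been processed, fix $S$ with $\mu(S)\le1/2$ and put $h=H[S]/\varepsilon$. Every demand coupling has $W[S]\le h$. So does every $m_U\beta_{U'}$, by Lemma 9(iii) and the bound $m_U\beta_{U'}\le2\Lambda c$. Gluing gives $MW_j[S]\le4Nh$.

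If $\mu$ is a point mass, then $\mu(S)=0$. Otherwise Lemma 8(iv) ensures that all $R\le N$ rounds were played. In both cases $M\mu(S)\le8N^2h$.

For any region $U$, push $\rho|_U\le b_U$ down the tree to a leaf $Y$. Then push it through the return coupling, and back through the reverse of the coupling of $2M\mu$ with $2M\mu\Gamma_Y$. This couples $\rho|_U$ with a measure bounded by $2M\mu$, and the mass that $S$ separates is at most $6Nh$. Hence
$$\rho(S\cap U)\le2M\mu(S)+6Nh\le22N^2h .$$
Summing over regions gives $\rho(S)\le22N^3h$. By stationarity $H(S,S^c)=H[S]/2$, so $H(S,S^c)\ge9\phi\,\rho(S)$. Every cut has a side with $\mu(S)\le1/2$, and the lemma follows. □

## 6. FROM CHECKPOINTS TO MIXING

Put $\eta=\Phi/(100\Lambda)$. Declare each checkpoint at $v$ to be a *pause*, independently, with probability $q(v)=\eta\pi(v)/\rho(v)\le1$.

By Lemma 9(i) and the ergodic theorem, the long-run frequencies are proportional, with a common factor, to
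$$f_\ell(u,v)\ \text{ for moves from $u$ to $v$ in layer }\ell,\qquad9\eta\pi(v)\ \text{ for pauses at }v.\tag{4}$$

At every decision, stopping and pausing is at least $\eta$ times as likely as moving, because $r_\ell(u)q(u)\ge\eta\pi(u)\ge\eta f_\ell(u,V)$. So from any situation, the expected number of moves before the next pause is $O(1/\eta)$.

**LEMMA 12.** *Let $s=\lceil16\phi^{-2}\ln(2/\pi_0)\rceil$. From any start, a randomized stopping rule selects a pause whose page has law exactly $\pi$, after at most $s+1$ pauses in expectation.*

PROOF. Let $Z$ be the transition matrix between pauses. By (4), $\pi$ is stationary for $Z$. Given a function $g$, put $k=Zg$ and $\hat g=qg+(1-q)k$. Conditioning on the first leg gives $k=Q\hat g$. Since $\hat g-k=q(g-k)$ and $g-\hat g=(1-q)(g-k)$,
$$\langle g,g-Zg\rangle_\pi=\eta^{-1}\langle\hat g,\hat g-Q\hat g\rangle_\rho+\sum_v\pi(v)(1-q(v))(g(v)-k(v))^2 .$$
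By Fact 6 and $\rho\ge\eta\pi$, there is a constant $\theta$ for which the right side is at least
$$\tfrac{\phi^2}2\|\hat g-\theta\|_\pi^2+\|g-\hat g\|_\pi^2\ge\tfrac{\phi^2}4\operatorname{Var}_\pi g .$$

Let $L=(I+Z)/2$. For $g$ of mean zero,
$$\|Lg\|_\pi^2\le\tfrac12\|g\|_\pi^2+\tfrac12\langle g,Zg\rangle_\pi\le(1-\phi^2/8)\|g\|_\pi^2 .$$
Therefore $|L^s(x,y)/\pi(y)-1|\le(1-\phi^2/8)^{s/2}/\pi_0\le1/2$.

From a pause at $x$, let a $\operatorname{Binomial}(s,1/2)$ number of further pauses occur, ending at $y$. Accept with probability $\pi(y)/(2L^s(x,y))$, and otherwise repeat. Each attempt succeeds with probability $1/2$, and the accepted page has law $\pi$. □

### 6.1 Three copies

PROOF OF THEOREM 3. Take $G=F$. Let $X_i=(u,\ell)$ if move number $i+1$ is made from page $u$ in layer $\ell$. Given $X_i$, that move goes to $v$ with probability $f_\ell(u,v)/f_\ell(u,V)$. The decisions that follow depend only on $u$, $v$, and $\ell$. So $(X_i)$ is a Markov chain on $V\times\{1,2,3\}$.

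It is irreducible, since $f_\ell\ge F/16$ and the layer can change at every page. By (4) and $f_1+f_2+f_3=F$, it is a lift of $P$.

Let $T$ be the number of moves before the pause selected by Lemma 12. Then $\mathbb ET=O(s/\eta)$ from every start, and the law of $(X_{T+i})_{i\ge0}$ does not depend on the start. The fraction of the first $t$ states that lie in a given set changes by at most $T/t$ when time is shifted by $T$. So the averaged laws from any two starts are within $O(s/(\eta t))$ in total variation. Taking one start to be stationary gives $t_{\rm avg}=O(s/\eta)$.

Finally, $\Lambda$ and $1/\phi$ are polylogarithmic in $n$, and $n\le1/\pi_0$. □

### 6.2 Order seven

We write the layer into the trail, as the number of steps spent on a page. Long waits at the pauses remove any periodicity.

PROOF OF THEOREM 4. Let $G$ be $F$ without its diagonal, so that every move changes the page. On arriving at $v$, the surfer runs her decisions until she first selects a move or a pause.

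- If she selects a move in layer $\ell$, she spends exactly $\ell$ steps at $v$ and then makes the move. The visit has *type $\ell$*.
- If she selects a pause, she spends three steps at $v$ and then *waits* for a geometric number of further steps. The wait has length at least one and mean $1/\theta_v$. She then resumes her decisions. Each further pause causes another independent wait, and a move is made at once. The visit has *type $*$*.

*The traffic is $F$.* Use the normalization of (4). Moves from $u$ to $v$ have frequency $F(u,v)$. By laziness, visits to $v$ have frequency $G(v,V)\le\pi(v)/2$. Apart from waits, the time spent at $v$ is at most
$$G(v,V)+f_2(v,V)+2f_3(v,V)+27\eta\pi(v)\le\left(\tfrac{25}{32}+27\eta\right)\pi(v)\le\tfrac45\pi(v).$$
Waits add $9\eta\pi(v)/\theta_v$. So some $\theta_v\in[9\eta,45\eta]$ makes the total exactly $\pi(v)$. With this choice, consecutive pages of the stationary process have joint law $F$.

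*The order is at most seven.* Given the page and type of a completed visit, the subsequent process is independent of the rest of the past. For type $\ell$, this holds because the departing layer is known. For type $*$, it holds because the surfer starts afresh after each pause. The type can be read from the length of the visit, which is $1$, $2$, $3$, or at least $4$.

If the last four pages are equal, the surfer is waiting. Waits are memoryless, so the law of the next page is determined. Otherwise the current visit has lasted at most three steps. The four positions before it reveal the page and type of the previous visit. Together with the current page and the elapsed time, these determine the law of the next page. Hence the last seven pages suffice.

*Mixing.* The future after any history is a mixture of runs from internal states of the surfer, so it suffices to couple two such runs. In each, let the pause selected by Lemma 12 begin its wait, at times $T$ and $T'$ respectively. The expected time to the next wait is always $O(1/\eta)$, so $\mathbb ET,\mathbb ET'=O(s/\eta)$.

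Both selected pages have law $\pi$. Couple them to be equal, and use the same moves and pauses afterwards. It remains to remove the lag $T-T'$.

Condition on everything except the lengths of the next $j\ge2$ waits, and let $\Sigma$ be their sum. Each wait has parameter $\theta\le45\eta$, and its characteristic function at $x$ has squared modulus
$$\left(1+4(1-\theta)\theta^{-2}\sin^2(x/2)\right)^{-1}.$$
Fourier inversion gives $\max_i\Pr[\Sigma=i]=O(\eta/\sqrt j)$. The law of $\Sigma$ is log-concave, hence unimodal. So its total variation distance from its shift by one equals this maximum.

We can therefore couple the waits so that the $j$th ends at the same time in both runs, except with probability
$$O\!\left(\eta\,\mathbb E|T-T'|/\sqrt j\right)=O(s/\sqrt j).$$
For a suitable $j=O(s^2)$ this is at most $1/8$. Use identical waits from then on. The meeting time has expectation $O(s^2/\eta)$, and the histories agree seven steps later. Markov's inequality gives $t_{\rm mix}=O(s^2/\eta)$.

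*Four copies.* Use the states $(v,\ell)$, each occupied for one step before a move in layer $\ell$, and one waiting state $(v,0)$. Choose $\theta_v\in[9\eta,18\eta]$ so that $G(v,V)+9\eta\pi(v)/\theta_v=\pi(v)$. This defines a lift, and the same coupling applies. □

## 7. LIMITS OF SHORT HISTORIES

The order in Theorem 4 cannot be lowered to two.

**LEMMA 13.** *There are lazy chains with $\Phi,\pi_0=\Theta(1/n)$ for which every order $2$ model has $t_{\rm mix},t_{\rm avg}=\Omega(n^2)$.*

PROOF. Take the lazy walk on a path whose edge weights alternate between $2$ and $1$. Number its heavy edges $1,\dots,m$, where $10$ divides $m$. Observe an order $2$ model only when it traverses a heavy edge. This gives a Markov chain on states $(i,\pm)$, recording the edge and direction, with uniform stationary distribution.

From $(i,+)$ the chain goes to $(i+1,+)$ with some probability $p_i>0$, and otherwise to $(i,-)$. The first option uses a light edge, so $p_i\le1/2$. By balance, $(i+1,-)$ goes to $(i,-)$ with the same probability $p_i$, and otherwise to $(i+1,+)$.

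Choose numbers with $x_{i+1}-x_i=2(1-p_i)/p_i\ge2$. The function $(i,\pm)\mapsto x_i\pm1$ is harmonic away from the ends. So from $(a,+)$, the chance of reaching $(b,+)$ before $(a,-)$ is at most $1/(b-a)$.

Take $a=m/10$ and $b=m/5$. At stationarity, such passages begin at rate $O(1/n^2)$. Condition on starting to the left of edge $a$, an event of constant probability. The surfer then passes edge $b$ within $t$ steps with probability $O(t/n^2)$. The pages beyond that edge have stationary mass above $1/2$. □

Laziness cannot simply be dropped from the statement about order, even for $t_{\rm avg}$. Take the simple walk on a path of $m$ pages, and replace each page by a one-way corridor of $k$ pages. Inside a corridor the next step is forced, and at its end the last $k$ pages are determined. So the only order $k$ model is the Markov chain itself. It has $t_{\rm avg}=\Omega(km^2)$, whereas $1/\Phi=O(km)$.

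For lazy chains, the least sufficient order thus lies between three and seven, and we have not determined it. Our exponent $C$ is large and has not been optimized. The proofs establish existence only, since Section 4 relies on optimal covers that we do not know how to compute efficiently.
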